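# QSID-MPC with Ill-Conditioned Data: Matching Bounds on the Critical Resolution for Stable Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) based on a least-squares fit to dither-quantized data has been analyzed through the error in the system matrices. That error can remain of order one until the word length is comparable to the state dimension. This letter determines, up to absolute constants, the resolution that closed-loop stability requires. We consider regulation of open-loop stable plants with at most $n$ states and stability radius at least $1/\Gamma$, identified from a white-input trajectory without quantizer overload. The MPC may have any horizon and convex input constraints. It has a standard terminal weight and no state constraints. For $n\ge3$ and large $\Gamma$, the worst-case critical resolution in the large-data regime, relative to the input level, has order $(\chi\Gamma^3\min\{n,\log\Gamma\})^{-1/2}$, where $\chi$ measures the conditioning of the cost weights. The conditioning of the data does not enter. Two explicit families of diverging closed loops show that this order cannot be improved.

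## I. Introduction

A controller designed from data inherits the limited precision of those data. Ataei, Maity and Goswami [1] studied this effect in QSID-MPC, which fits a linear model to dither-quantized states and inputs by least squares and then runs MPC on the model. Building on [2], they showed that the large-data error in the system matrices is $O(\epsilon^2)$ at resolution $\epsilon$. They also stated an ultimate bound of the same order for the regulated state.

The constant in the model error involves the inverse of the data covariance. When there are few inputs, this inverse can be exponentially large in the state dimension, which is a known obstacle to identification [3]. Remark 2 gives a well-damped plant whose matrix error stays above $1/4$ until about $n$ bits are used.

Existing guarantees for certainty-equivalent regulators [4] and for MPC under model mismatch [5]–[7] require a small mismatch, so they face the same obstacle. The dimension-free analysis in [8] uses prediction error, but starts from a model within a small constant of the plant in operator norm. The designs for quantized data in [9], [10] use different controllers. To our knowledge, it was not known whether a resolution independent of the dimension and of the data covariance suffices for QSID-MPC.

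We show that it does for stable plants identified with white inputs, under the assumptions of Section II. Our contributions are as follows.

(i) We bound the frequency-response error of the model, after a known gain correction, by a multiple of $\epsilon\Gamma$. Neither the first power of $\epsilon$ nor the constant in Theorem 1 can be improved uniformly.

(ii) We prove global exponential stability whenever
$$
\log_2\frac{\sigma}{\epsilon}\ \ge\ \frac32\log_2\Gamma+\frac12\log_2\min\{n,\log_2\Gamma\}+\frac12\log_2\chi+C,
$$
where $\sigma$ is the standard deviation of the test input and $C$ is absolute. Polynomially many samples suffice for this conclusion.

(iii) For $n\ge3$ and large $\Gamma$, we show that only the constant $C$ can be improved. A three-state, single-input plant forces the coefficient $3/2$ at every horizon. It also shows that the boundedness claim in [1, Theorem 3] needs a restriction on $\epsilon$. A multi-input family at horizon one forces the second term.

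Section II states the problem and Section III analyzes the identified model. Section IV proves stability, Section V constructs the examples, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_M^2=x^*Mx$. For a transfer matrix, $\|\cdot\|_\infty$ is the maximum norm on the unit circle. The lower shift matrix is $Z$, and $\mathbf 1$ is the all-ones vector. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ below are absolute.

## II. Problem Statement

The plant is
$$
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m. \tag{1}
$$
Write $\Phi(z)=(zI-A)^{-1}$, $H=A\Phi=z\Phi-I$ and $G=\Phi B$. Hats denote the same objects for the model $(\hat A,\hat B)$.

**Assumption 1.** The pair $(A,B)$ is controllable, $A$ is Schur stable, and $\|\Phi\|_\infty\le\Gamma$, where $\Gamma\ge2$.

Thus the complex stability radius of $A$ is at least $1/\Gamma$, and $\|H\|_\infty\le2\Gamma$. We impose no bound on $B$ or on the degree of controllability. Put $\nu=\min\{n,\log_2\Gamma\}$.

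Let $l(x,u)=\|x\|_Q^2+\|u\|_R^2$. As in the analysis of [1], the reference is zero and the controller measures the current state $x$ exactly. It applies the first input of the minimizer of
$$
J(x,\mathbf u)=\sum_{k=0}^{T_h-1}l(\bar x_k,\mathbf u_k)+\|\bar x_{T_h}\|_{Q_f}^2,\qquad \mathbf u\in\mathcal U^{T_h}, \tag{2}
$$
where $\bar x_0=x$ and $\bar x_{k+1}=\hat A\bar x_k+\hat B\mathbf u_k$. The horizon $T_h\ge1$ is arbitrary.

**Assumption 2.** The set $\mathcal U$ is closed and convex and contains $0$. The weights satisfy $Q,R\succ0$ and $\|Q\|\max\{\|Q^{-1}\|,\|R^{-1}\|\}\le\chi$. Moreover,
$$
0\preceq Q_f\preceq Q_L:=\sum_{k\ge0}(\hat A^k)^\top Q\hat A^k,
$$
and for every $x$ some $u\in\mathcal U$ satisfies $\|\hat Ax+\hat Bu\|_{Q_f}^2+l(x,u)\le\|x\|_{Q_f}^2$.

**Remark 1.** We prove below that $\hat A$ is Schur stable, so $Q_L$ is finite. The classical choice $Q_f=Q_L$ [11] is always allowed. When $\mathcal U=\mathbb R^m$, so is the Riccati solution of the model, which gives its infinite-horizon regulator.

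### A. System Identification

The data are $T$ steps of a stationary trajectory of (1). The input entries are independent, centered and uniform, with variance $\sigma^2$. States and inputs are quantized with step $\epsilon$ and independent subtractive uniform dither, without overload. The quantization errors are then independent, uniform with variance $\epsilon^2/12$, and independent of the signals [12]. The number $\log_2(\sigma/\epsilon)$ counts bits below the input level. Bits that cover the signal range are additional.

Let $W\succ0$ solve $W=AWA^\top+BB^\top$, and set
$$
\lambda=\frac{\epsilon^2}{12\sigma^2},\qquad D=\lambda(W+\lambda I)^{-1},\qquad S=I-D.
$$
The quantized regressor has covariance $\sigma^2(\operatorname{diag}(W,I)+\lambda I)$. Its cross-covariance with the next quantized state is $\sigma^2[AW,B]$. In the *large-data regime* $T\to\infty$, least squares therefore returns
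$$
\hat A=AS,\qquad \hat B=B/(1+\lambda), \tag{3}
$$
in agreement with [1, Theorem 1].

**Definition 1.** The *critical resolution* $\epsilon_*(n,\Gamma,\chi)$ is the infimum of those $\epsilon$ for which some loop (1)–(3) with at most $n$ states, satisfying Assumptions 1 and 2, is not globally exponentially stable.

## III. Effects of Dither Quantization on the Identified Dynamics

The Schur stability of a stationary autoregressive fit is classical [13]. We need a quantitative version that does not deteriorate with $W$.

For $\mu>0$, put $D_\mu=\mu(W+\mu I)^{-1}$ and $S_\mu=I-D_\mu$. For complex vectors,
$$
\|Ay+Bu\|_{W^{-1}}^2\le\|y\|_{W^{-1}}^2+\|u\|^2, \tag{4}
$$
$$
\|x\|_{D_\mu}^2=\min_y\left\{\mu\|y\|_{W^{-1}}^2+\|x-y\|^2\right\}, \tag{5}
$$
and the minimizer in (5) is $y=S_\mu x$. Inequality (4) holds because $W^{-1/2}[AW^{1/2},B]$ has orthonormal rows. Identity (5) follows by diagonalizing $W$.

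**Lemma 1.** If $y=\hat Ax+Bu$, then
$$
\|y\|_D^2+\|Dy\|^2\le\|x\|_D^2-\|Dx\|^2+\lambda\|u\|^2. \tag{6}
$$

*Proof.* We have $D+D^2\preceq D(I-D)^{-1}=\lambda W^{-1}$. By (4), the left side is at most $\lambda\|Sx\|_{W^{-1}}^2+\lambda\|u\|^2$. By (5), this equals the right side. ∎

Our constructions use the following observation. Suppose that $A$ is block lower triangular with two blocks, and let $W_1$ be the first diagonal block of $W$. Add a separate input of gain $\theta$ to each coordinate of the second block. This adds $\theta^2\operatorname{diag}(0,W')$ to $W$, with $W'\succeq I$. Block inversion gives
$$
S\to\operatorname{diag}\big(W_1(W_1+\lambda I)^{-1},\,I\big)\qquad(\theta\to\infty). \tag{7}
$$

Define the gain-corrected response $\tilde G=(1+\lambda)\hat G$ and its error $E=G-\tilde G$.

**Theorem 1 (large-data regime).** Under Assumption 1, the following hold for every $\lambda>0$.

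(a) $\hat A$ is Schur stable, and $\|\hat H(z)\|\le\|H(z)\|$ for $|z|=1$.

(b) $E=HD\tilde G$ and $\|D\tilde G\|_\infty\le\sqrt{\lambda/2}$. Hence
$$
\|E\|_\infty\le\sqrt{\lambda/2}\,\|H\|_\infty. \tag{8}
$$

(c) No factor smaller than $\sqrt{\lambda/2}$ makes (8) valid for all stable controllable plants.

*Proof.* (a) Since $D\succ0$, inequality (6) with $u=0$ is a strict Lyapunov inequality for $\hat A$.

Next let $x=\hat\Phi(z)d$, so that $\hat Ax=zx-d$. Expanding (6) gives $\|Dx\|^2\le2\operatorname{Re}(d^*zDx)$. Equivalently, $\|d-zDx\|\le\|d\|$. Since $d-zDx=(zI-A)Sx$, we obtain
$$
\hat H(z)d=ASx=H(z)(d-zDx),
$$
which proves the bound.

(b) Let $x=\tilde G(z)u$, so that $zx=\hat Ax+Bu$. Then (6) gives $2\|Dx\|^2\le\lambda\|u\|^2$. Also $(zI-A)x=Bu-ADx$, so $G(z)u-x=H(z)Dx$.

(c) Fix $w>0$ and $k\ge1$. Put $s=w/(w+\lambda)$, $y=(1,s,\dots,s^{k-1})^\top$ and $c=(I-Z^\top)y$. Take
$$
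A=\begin{bmatrix}Z&0\\ Lc^\top&0\end{bmatrix},\qquad
B=\begin{bmatrix}\sqrt w\,e_1&0\\0&\theta\end{bmatrix}.
$$
The entries of $c$ are nonnegative, so $\|c^\top(zI-Z)^{-1}\|$ is largest at $z=1$, where it equals $\|y\|$. Thus $\|H\|_\infty\le k+L\|y\|$.

By (7) and (b), the lower left entry of $E(1)$ tends to $L(1-s)\sqrt w\,\|y\|^2$ as $\theta\to\infty$. Now let $L\to\infty$, and then $k\to\infty$. The resulting lower bound on $\|E\|_\infty^2/\|H\|_\infty^2$ tends to
$$
\frac{(1-s)^2w}{1-s^2}=\frac{\lambda s}{1+s}.
$$
This tends to $\lambda/2$ as $w\to\infty$. ∎

**Remark 2.** The first power of $\epsilon$ is needed even for $\Gamma=2$. Take $A=Z/2$ and $B=e_1$, so that $W$ is diagonal with entries $w_j=4^{1-j}$. For $4^{2-n}\le\lambda\le1$, let $j\le n-1$ be the first index with $w_j\le\lambda$. Then $D_{jj}\ge1/2$ and $w_j\ge\lambda/4$. Entry $j+1$ of $G(1)$ is $\sqrt{w_j}/2$, and that of $\tilde G(1)$ is at most half as large. Throughout this range of about $n$ word lengths,
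$$
\|A-\hat A\|\ge\tfrac14,\qquad \|E\|_\infty\ge\sqrt\lambda/8.
$$

MPC propagates a state error through the model. The relevant size of an error $e$ is therefore
$$
\|e\|_\Omega^2=\sum_{k\ge1}\|\hat A^ke\|^2,\qquad \Omega=\sum_{k\ge1}(\hat A^k)^\top\hat A^k.
$$
Theorem 1 and Parseval's identity give $\|\Omega\|\le4\Gamma^2$, and hence $\|\Omega^{1/2}E\|_\infty^2\lesssim\lambda\Gamma^4$. The next two lemmas improve this to the optimal order.

**Lemma 2.** For every $\mu>0$, $\|D_\mu G\|_\infty^2\le3\mu\Gamma$.

*Proof.* Let $|z|=1$, $\|u\|=1$ and $x=G(z)u$. Define $y_j=x-(A/z)^jD_\mu x$. Then $y_0=S_\mu x$ and $zy_{j+1}=Ay_j+Bu$. By (4),
$$
\|y_j\|_{W^{-1}}^2\le\|S_\mu x\|_{W^{-1}}^2+j.
$$
Take $k=\lceil2\Gamma\rceil$ and the Fejér-type polynomial
$$
p(\zeta)=k^{-2}(1+\zeta+\dots+\zeta^{k-1})^2=\sum_jp_j\zeta^j.
$$
Its coefficients form a probability distribution with mean $k-1$. The average of $|p|$ on the unit circle is $1/k$, so Cauchy's formula gives $\|p(A/z)\|\le\Gamma/k\le1/2$.

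Compare $y=\sum_jp_jy_j$ with the minimizer in (5). Since $x-y=p(A/z)D_\mu x$, convexity gives
$$
\|D_\mu x\|^2\le\mu(k-1)+\tfrac14\|D_\mu x\|^2.
$$
The claim follows from $k-1\le2\Gamma$. ∎

**Lemma 3.** $\|\Omega^{1/2}E\|_\infty^2\lesssim\lambda\Gamma^3\nu$.

*Proof.* Fix $|z|=1$ and $\|u\|=1$. Put $x=G(z)u$, $\tilde x=\tilde G(z)u$ and $e=x-\tilde x$. We first show that
$$
\|e\|_D^2\lesssim\lambda\Gamma\nu. \tag{9}
$$
Let $\Pi$ be the spectral projector of $W$ for $(0,\lambda\Gamma]$. We have $D\preceq I/\Gamma$ on its kernel and $D\preceq(1+\Gamma)D^2$ on its range. Theorem 1(b) yields
$$
\|(I-\Pi)e\|_D^2\le2\lambda\Gamma,\qquad \|\Pi\tilde x\|_D^2\le\lambda\Gamma.
$$
To bound $\Pi x$, let $\Pi_0$ be the spectral projector for $(0,\lambda]$. For $1\le j\le\lceil\log_2\Gamma\rceil$, let $\Pi_j$ be the one for $(2^{j-1}\lambda,2^j\lambda]$. On the range of each $\Pi_j$, including $j=0$, we have $D\preceq2^{1-j}I$ and $D_{2^j\lambda}\succeq I/2$. Lemma 2 gives
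$$
\|\Pi_jx\|_D^2\le2^{3-j}\|D_{2^j\lambda}x\|^2\le24\lambda\Gamma.
$$
At most $\min\{n,2+\log_2\Gamma\}\le3\nu$ of these projectors are nonzero. This proves (9).

Now put $v_k=\hat A^ke$. Since $\hat A=A-AD$,
$$
v_k=A^ke-\sum_{j<k}A^{k-j}Dv_j. \tag{10}
$$
Summing (6) gives $\sum_j\|Dv_j\|^2\le\|e\|_D^2$. The convolution in (10) therefore has squared $\ell^2$ norm at most $\|H\|_\infty^2\|e\|_D^2\lesssim\lambda\Gamma^3\nu$.

For the first term of (10), use $e=H(z)D\tilde x$ and the resolvent identity
$$
\Phi(w)H(z)=\frac{H(w)-H(z)}{z-w}.
$$
For $|w|=1$, this matrix has norm at most $\min\{2\Gamma^2,4\Gamma/|z-w|\}$. By Parseval's identity,
$$
\sum_{k\ge0}\|A^ke\|^2\lesssim\lambda\int_0^\pi\min\{\Gamma^4,\Gamma^2\omega^{-2}\}\,d\omega\lesssim\lambda\Gamma^3.
$$
Adding the two bounds proves the lemma. ∎

## IV. Stability of MPC under Large Identification Error

We treat the difference between the plant and a simulated copy of the model as a measurement error. The next lemma uses convexity in place of Kalman's return-difference inequality [14]. It applies to any Schur stable model, with $E=G-(1+\lambda)\hat G$ and $\Omega$ computed from that model.

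**Lemma 4.** Let Assumptions 1 and 2 hold, and suppose that
$$
\|\Omega\|\le25\Gamma^2,\quad \|E\|_\infty\le1,\quad \chi\|\Omega^{1/2}E\|_\infty^2\le\tfrac16,\quad \chi\lambda^2\Gamma^2\le\tfrac1{150}.
$$
Then there is $1<C_1\lesssim\chi\Gamma^4$ such that every closed-loop trajectory satisfies
$$
\|x_t\|^2\le C_1(1-1/C_1)^t\|x_0\|^2. \tag{11}
$$

*Proof.* Write $J(x,\mathbf u)=\|x\|_Q^2+\|\mathcal Mx+\mathcal N\mathbf u\|^2$, where $\mathcal Mx$ is the weighted free response. Since $Q_f\preceq Q_L$, we have $\|\mathcal Me\|^2\le\|Q\|\|e\|_\Omega^2$. Let $V(x)$ be the optimal value of (2).

Let $\mathbf u$ be optimal at $\hat x$, and let $\mathbf u'$ be optimal at $\hat x+e$. Put $d=\mathcal N(\mathbf u-\mathbf u')$. Optimality over a convex set gives
$$
J(\hat x+e,\mathbf u')+\|d\|^2\le J(\hat x+e,\mathbf u).
$$
Expanding both sides yields
$$
J(\hat x,\mathbf u')\le V(\hat x)+2d^\top\mathcal Me-\|d\|^2\le V(\hat x)+\|\mathcal Me\|^2.
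$$
Shift $\mathbf u'$ and append the terminal input from Assumption 2. This gives
$$
V(\hat A\hat x+\hat B\mathbf u_0')\le V(\hat x)-l(\hat x,\mathbf u_0')+\|Q\|\|e\|_\Omega^2. \tag{12}
$$

Drive the model from $\hat x_0=0$ with the actual closed-loop inputs $u_t$. Then
$$
x_t-\hat x_t=A^tx_0+(Eu)_t+\lambda\hat x_t, \tag{13}
$$
where $E$ acts as a causal filter. Put $Y_k=\sum_{t\le k}(\|\hat x_t\|^2+\|u_t\|^2)$. Sum (12), using $V(0)=0$ and $\sum_t\|A^tx_0\|^2\le\Gamma^2\|x_0\|^2$. We obtain
$$
Y_k\le\chi\sum_{t\le k}\|x_t-\hat x_t\|_\Omega^2\le75\chi\Gamma^4\|x_0\|^2+\tfrac12Y_k.
$$
Together with (13), this gives $\sum_t\|x_t\|^2\le C_1\|x_0\|^2$.

The feedback is time invariant, so the same estimate holds from every starting time. The tail $\sum_{s\ge t}\|x_s\|^2$ therefore contracts by the factor $1-1/C_1$ at each step, which proves (11). ∎

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let Assumptions 1 and 2 hold, and suppose that
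$$
\chi\lambda\Gamma^3\nu\le c.
$$

(a) *Large-data regime.* The closed loop satisfies (11).

(b) *Finite-data regime.* Let $\beta=\Gamma(1+\|B\|)$ and $0<\delta<1$. If
$$
T\ge C\chi(n+m)^2\Gamma^4\beta^8/(\lambda^2\delta),
$$
then with probability at least $1-\delta$ the least-squares model is Schur stable, and MPC designed on it according to Assumption 2 satisfies (11).

*Proof.* For small $c$, Theorem 1 and Lemma 3 verify the hypotheses of Lemma 4. This proves (a).

For (b), stack the quantized versions of $x_{t+1},x_t,u_t$ and divide by $\sigma$. This vector is the output of a filter of norm $O(\beta)$, driven by independent standardized uniform variables. Each entry of its sample second-moment matrix is a quadratic form in these variables. The matrix of that form has rank at most $T$ and norm $O(\beta^2/T)$. The variance of the form is at most twice the squared Frobenius norm, hence $O(\beta^4/T)$.

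By Markov's inequality, with probability at least $1-\delta$ the second-moment matrix has error $O((n+m)\beta^2/\sqrt{\delta T})$. This is at most $\lambda/2$ for large $C$. The normalized regressor covariance is at least $\lambda I$, and the model (3) has norm $O(\beta)$. The distance $\Delta$ from the finite-data model to (3) therefore satisfies
$$
\Delta\lesssim\frac{(n+m)\beta^3}{\lambda\sqrt{\delta T}}\le\frac1{\sqrt{C\chi}\,\Gamma^2\beta}.
$$

Theorem 1 gives $\|\hat\Phi\|_\infty\le3\Gamma$. For $\Delta\le1/(6\Gamma)$, the perturbed model is thus Schur stable, and $\hat\Phi$ and $\hat H$ change by at most $18\Gamma^2\Delta\le3\Gamma$. Consequently:

- $\|y\|_\Omega$ changes by at most $18\Gamma^2\Delta\|y\|$, so the new $\Omega$ has norm at most $25\Gamma^2$.
- $E$ changes by $O(\Gamma\beta\Delta)$.
- $\|\Omega^{1/2}E\|_\infty$ increases by $O(\Gamma^2\beta\Delta)=O((C\chi)^{-1/2})$.

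For small $c$ and large $C$, Lemma 4 still applies. ∎

## V. Examples Attaining the Bound

Both examples are unconstrained, use $Q=I$, and concern the large-data regime. Write $\hat B=\gamma B$. The identified model has $\gamma=1/(1+\lambda)$, but the proofs allow any $\gamma\in[1/(1+\lambda),1]$. Throughout, $a=1-1/\tau$.

We detect instability at zero frequency. For Schur stable $A$, a column $b$ and a row $K$,
$$
\det(I-A-bK)=\det(I-A)\big(1-K(I-A)^{-1}b\big). \tag{14}
$$
Here $\det(I-A)>0$. If the last factor is negative, then $A+bK$ has a real eigenvalue greater than one.

In both plants, a weak slow signal enters two coordinates and cancels in their amplified difference. Only one of the two coordinates is strongly excited. Least squares shrinks the contribution of the other, so the cancellation is lost in the model. The controller then reacts to a predicted signal that the plant never produces.

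### A. A Three-State Plant

Consider
$$
A=\begin{bmatrix}a&0&0\\a&0&0\\-\tau&\tau&0\end{bmatrix},\qquad
B=\begin{bmatrix}-8\tau^{-2}\\ \tau^{-1}\\1\end{bmatrix},\qquad R=1. \tag{15}
$$

**Theorem 3.** For $\tau\ge2$, the plant (15) satisfies Assumption 1 with $\Gamma=O(\tau)$. There is an absolute constant $M$ such that, whenever
$$
M\tau^{-3}\le\lambda\le\tau^{-2}/M,
$$
the closed loop has a real eigenvalue greater than one. This holds for every horizon and every $Q_f$ allowed by Assumption 2.

*Proof.* The eigenvalues of $A$ are $a,0,0$. The solution of $(zI-A)x=d$ satisfies
$$
x_1=\frac{d_1}{z-a},\qquad x_2-x_1=\frac{d_2-d_1}{z},\qquad x_3=\frac{\tau(x_2-x_1)+d_3}{z}.
$$
Hence $\|\Phi\|_\infty=O(\tau)$.

Use the coordinates $y=\Theta x$, where $\Theta=\operatorname{diag}(\tau,\tau,1)$. Along a stationary trajectory,
$$
\begin{aligned}
y_{1,t}&=-\frac8\tau\sum_{k\ge0}a^ku_{t-1-k},\\
y_{2,t}&=y_{1,t}+(1+8/\tau)u_{t-1},\\
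y_{3,t}&=u_{t-1}+(1+8/\tau)u_{t-2}.
\end{aligned}
$$
These three variables are linearly independent, so the plant is controllable.

If no constant $M$ works, there is a sequence of counterexamples with $\lambda\tau^3\to\infty$ and $\lambda\tau^2\to0$. Along it, $\tau\to\infty$. The first row and column of $W'=\Theta W\Theta$ are $O(1/\tau)$, and the remaining block tends to $\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$.

The inverse of $W'+\lambda\Theta^2$ therefore has first entry $(1+o(1))/(\lambda\tau^2)$, and its other entries are bounded. It follows that
$$
\Theta D\Theta^{-1}=\lambda\Theta^2(W'+\lambda\Theta^2)^{-1}\to\operatorname{diag}(1,0,0).
$$
In the $y$ coordinates, we obtain
$$
\hat A\to e_3e_2^\top,\quad \hat B\to(0,1,1)^\top,\quad Q\to\operatorname{diag}(0,0,1),\quad Q_L\to\operatorname{diag}(0,1,1).
$$

The MPC gain is $K=-(1+\hat B^\top X\hat B)^{-1}\hat B^\top X\hat A$, where $X$ is the value matrix for horizon $T_h-1$. Assumption 2 implies $Q\preceq X\preceq Q_L$. Along a subsequence, $X\to\operatorname{diag}(0,p,1)$ with $0\le p\le1$, and so $K\to-e_2^\top/(2+p)$.

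The true steady-state response in these coordinates tends to $(-8,-7,2)^\top$. The last factor in (14) thus tends to $1-7/(2+p)\le-4/3$, a contradiction. ∎

**Remark 3.** For fixed $\tau$, the controllability determinant of $(\hat A,\hat B)$ is rational in $\lambda$ and nonzero at $\lambda=0$. For all but finitely many $\lambda$, the example therefore meets Assumptions 1–5 of [1], with terminal set $\mathbb R^3$. Its trajectories can nevertheless diverge. The proof of [1, Theorem 3] presupposes that the state remains in a ball, and that step fails here.

At $\lambda=M\tau^{-3}$, we also have $\|G\|_\infty=O(1)$ and, by (8), $\|G-\hat G\|_\infty=O(\tau^{-1/2})$. The destabilizing model thus has a nearly exact frequency response.

### B. A Plant with Many Time Scales

The second example places one slow mode in each of $r$ spectral bands from the proof of Lemma 3 and makes their effects add.

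**Theorem 4.** Let $\tau$ exceed an absolute constant, and let $r$ be an integer with $1\le r\le\frac1{48}\log_2\tau$. There is a plant with $5r$ states and $\Gamma=O(\tau)$ whose closed loop has a real eigenvalue greater than one at
$$
\lambda=3600/(r\tau^3).
$$
The design has $T_h=1$, $Q=I$, $R\succeq I$ and $Q_f=Q_L$. Both the plant and the model are controllable.

*Proof.* **Construction.** We use the Laguerre realization [15]. Let $A_0\in\mathbb R^{r\times r}$ be lower triangular with diagonal $a$, and set
$$
(A_0)_{ji}=(1-a^2)(-a)^{j-i-1}\quad(j>i),\qquad (b_0)_j=\sqrt{1-a^2}\,(-a)^{j-1}.
$$
Summing geometric series gives $A_0A_0^\top+b_0b_0^\top=I$ and $(I-A_0)^{-1}b_0=\sqrt{2\tau-1}\,\mathbf 1$.

Put $w_j=\lambda64^{r-j}$, $d_j=\lambda/(w_j+\lambda)$ and $s_j=1-d_j$. Let $W_1,D_1,S_1$ be the corresponding diagonal matrices. With $N=64^r\le\tau^{1/8}$, we have $1/2\le s_j\le1-1/N$.

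The pair $A_1=W_1^{1/2}A_0W_1^{-1/2}$, $b_1=W_1^{1/2}b_0$ has Gramian $W_1$. The scaling multiplies the $k$th subdiagonal by $8^{-k}$, so $\|A_1-aI\|\le2/(7\tau)$. In particular,
$$
\|A_1\|\le1-\frac5{7\tau},\qquad \|A_1-I\|\le\frac2\tau.
$$
Define $(A,b)$ on $(\xi,\eta,p,q,y)\in(\mathbb R^r)^5$ by
$$
\begin{aligned}
\xi^+&=A_1\xi+b_1u,\qquad \eta^+=A_1\xi+b_1u,\\
p^+&=S_1p+\tau^{-1/2}\mathbf 1u,\qquad q^+=S_1^2q+\tau^{-1/2}\mathbf 1u,\\
y^+&=\tau(\eta-\xi)-\sqrt{\tau/r}\,D_1^{1/2}\big[(I+S_1)q-p\big].
\end{aligned}
$$
The matrix $A$ is block triangular and Schur stable. If $(zI-A)x$ has unit norm, then $\xi=O(\tau)$, $\eta-\xi=O(1)$ and $p,q=O(N)$. Hence $y=O(\tau+N\sqrt\tau)$, and $\Gamma=O(\tau)$.

Take $B=[\,b,\ \operatorname{diag}(\theta^{-1}I_r,\theta I_{4r})\,]$ and $R=\operatorname{diag}(1,\rho I)$. Since $B$ has full row rank, the plant and the model are controllable.

**Reduction to one input.** Let $\rho\to\infty$, so that the controller uses only the first input. Then let $\theta\to\infty$. The inputs of gain $\theta^{-1}$ add $o(1)$ to $W$, so (7) gives the Schur stable limit model
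$$
\hat A=A\operatorname{diag}(S_1,I).
$$
The closed-loop matrix tends to $A+bK$, where $K=-(1+\gamma^2b^\top Q_Lb)^{-1}\gamma b^\top Q_L\hat A$. A negative determinant in (14) persists for suitable finite $\theta$ and $\rho$. With $x^\circ=(I-A)^{-1}b$, it therefore suffices to prove
$$
f:=1+\gamma\sum_{k\ge0}(\hat A^kb)^\top\hat A^k(\gamma b+\hat Ax^\circ)<0. \tag{16}
$$

**The main terms.** The $\xi$ and $\eta$ blocks of $x^\circ$ both equal $\xi^\circ$, where $\xi_j^\circ=\sqrt{(2\tau-1)w_j}$. Define $g_k,h_k\in\mathbb R^r$ by
$$
(g_k)_j=\sqrt{d_j/r}\,\big[(1+s_j)s_j^{2k}-s_j^k\big],\qquad h_k=\tau D_1S_1^{k+1}\xi^\circ.
$$
Then $\sum_kg_k=0$ and $|(g_k)_j|\le\sqrt{d_j/r}\,s_j^k$. It follows that
$$
\sum_k\|g_k\|^2\le1,\qquad \sum_{k<i}g_k^\top g_i=-\frac12\sum_k\|g_k\|^2. \tag{17}
$$
Since $d_jw_j=\lambda s_j$, we have $(h_k)_j=60s_j^{k+1}\sqrt{d_js_j(2-1/\tau)/r}$. Also, because $1/2\le s_j\le1$,
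$$
\sum_k(g_k)_js_j^k=\frac1{\sqrt{d_jr}}\,\frac{s_j}{(1+s_j)(1+s_j+s_j^2)}\ge\frac1{6\sqrt{d_jr}}.
$$
Therefore
$$
\sum_kg_k^\top h_k\ge\frac{10}r\sum_js_j^{3/2}\ge\frac72. \tag{18}
$$

**The remainder.** The limit model preserves $\eta=\xi$. On this subspace, its equation for $y^+$ contains $\tau D_1\xi$ in place of $\tau(\eta-\xi)$. With $F=A_1S_1$, the $y$ blocks in (16) are thus $b_y=0$ and
$$
(\hat A^{k+1}b)_y=-g_k+\tau D_1F^kb_1,\qquad
(\hat A^{k+2}x^\circ)_y=\tau D_1F^{k+1}\xi^\circ-\sum_{i>k}g_i.
$$
We have $\|\xi^\circ\|=O(\sqrt N/\tau)$ and $\|b_1\|\le2\|\xi^\circ\|/\tau$. Also $\|F^k\|\le(1-1/N)^k$, and telescoping gives $\|F^k-S_1^k\|\le(2k/\tau)(1-1/N)^k$.

Hence, in $\ell^2$ norm over $k$, the two displayed sequences are within $O(N^2/\tau)$ of $-g_k$ and $h_k-\sum_{i>k}g_i$, respectively. The latter sequences have $\ell^2$ norm $O(N)$. All other blocks of the sequences in (16) have $\ell^2$ norm $O(N^2/\sqrt\tau)$. By Cauchy–Schwarz, (17) and (18),
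$$
f=1+\gamma\Big[\big(\gamma-\tfrac12\big)\sum_k\|g_k\|^2-\sum_kg_k^\top h_k\Big]+O(N^4/\tau)\le1-3\gamma+O(\tau^{-1/2}).
$$
This is negative for large $\tau$, since $\gamma\to1$. ∎

The two examples together match Theorem 2.

**Theorem 5 (critical resolution).** There is an absolute constant $\Gamma_0$ such that, for all $n\ge3$, $\Gamma\ge\Gamma_0$ and $\chi\ge1$,
$$
\epsilon_*(n,\Gamma,\chi)\asymp\frac{\sigma}{\sqrt{\chi\,\Gamma^3\min\{n,\log_2\Gamma\}}}.
$$

*Proof.* Theorem 2(a) gives the lower bound on $\epsilon_*$.

For the upper bound, first take $\chi=1$, and let $\tau$ be a sufficiently small absolute multiple of $\Gamma$. For $n=3,4$, apply Theorem 3 at $\lambda=M\tau^{-3}$. For $n\ge5$, apply Theorem 4 with
$$
r=\min\{\lfloor n/5\rfloor,\lfloor\tfrac1{48}\log_2\tau\rfloor\}\asymp\nu.
$$
In both cases the loop diverges at some $\lambda\asymp1/(\Gamma^3\nu)$.

For general $\chi$, replace $(B,R,\lambda)$ by $(\chi^{-1/2}B,R/\chi,\lambda/\chi)$. This leaves $\hat A$ unchanged. After rescaling the input, the new loop is the original one with $\gamma=1/(1+\lambda/\chi)$, a value that both proofs allow. ∎

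## VI. Conclusions

For stable plants identified from white-input trajectories, and the MPC designs of Assumption 2, we determined the critical resolution of QSID-MPC up to absolute constants when $n\ge3$ and $\Gamma$ is large. Below it, the ultimate regulation error is zero, even when the error in $A$ is of order one. At a constant multiple of it, the loop can diverge. The state dimension affects the worst case only up to order $\log\Gamma$.

The examples concern the uncorrected least-squares algorithm of [1] and are not lower bounds for all estimators. The factor $\min\{n,\log\Gamma\}$ is attained at horizon one, and we have not determined whether it is needed at long horizons. The sample bound is not optimized. Unstable plants, state constraints and nonzero references are outside these results.

## References

[1] S. Ataei, D. Maity, and D. Goswami, "QSID-MPC: Model predictive control with system identification from quantized data," arXiv:2503.19102, 2025.

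[2] S. Ataei, D. Maity, and D. Goswami, "Koopman meets limited bandwidth: Effect of quantization on data-driven linear prediction and control of nonlinear systems," arXiv:2501.07714, 2025.

[3] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," in *IEEE Conference on Decision and Control*, 2021.

[4] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," in *Advances in Neural Information Processing Systems*, 2019.

[5] S. J. Kuntz and J. B. Rawlings, "Beyond inherent robustness: Strong stability of MPC despite plant-model mismatch," *IEEE Transactions on Automatic Control*, vol. 71, no. 2, pp. 780–792, 2026.

[6] C. Liu, S. Shi, and B. De Schutter, "Certainty-equivalence model predictive control: Stability, performance, and beyond," *IEEE Transactions on Automatic Control*, vol. 71, no. 7, pp. 4649–4664, 2026.

[7] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, and M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521, 2026.

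[8] J. C. Perdomo, M. Simchowitz, A. Agarwal, and P. Bartlett, "Towards a dimension-free understanding of adaptive linear control," arXiv:2103.10620, 2021.

[9] J. Miller, J. Zheng, M. Sznaier, and C. Hixenbaugh, "Data-driven superstabilization of linear systems under quantization," arXiv:2309.13712, 2023.

[10] Z. Li and G. Yang, "Data-driven control of linear systems using quantized data," arXiv:2610.05724, 2026.

[11] J. B. Rawlings and K. R. Muske, "The stability of constrained receding horizon control," *IEEE Transactions on Automatic Control*, vol. 38, no. 10, pp. 1512–1516, 1993.

[12] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Transactions on Information Theory*, vol. 39, no. 3, pp. 805–812, 1993.

[13] P. Whittle, "On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix," *Biometrika*, vol. 50, pp. 129–134, 1963.

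[14] R. E. Kalman, "When is a linear control system optimal?" *Journal of Basic Engineering*, vol. 86, no. 1, pp. 51–60, 1964.

[15] B. Wahlberg, "System identification using Laguerre models," *IEEE Transactions on Automatic Control*, vol. 36, no. 5, pp. 551–562, 1991.
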